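# Limits of Dynamic Channel Feedback with Short Broadcasts and Finite User Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Max-Weight scheduling needs channel state information, and collecting it takes time away from data. The SDF algorithm of Karaca et al. probes one user, broadcasts its rate, and lets only better users report, at a cost of a fraction $\beta$ of the slot per message. We determine how far this approach can be improved. We consider $N<1/\beta$ users with $L$-state channels that are independent across users and i.i.d. in time. We allow every algorithm in which a broadcast has $b$ bits, users do not overhear one another, and each user carries one of $M$ memory values between slots. SDF has $M=1$. The channel laws are known to the base station but are not built into the users. The *overhead* is the worst-case relative loss of rate region, in units of $\beta$.

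For a fixed rate table, $M<L$ and $b\le N$, the optimal overhead with homogeneous channels is $\Theta((N/b)^{1/(M+1)})$. With heterogeneous channels it is $(c+o(1))N$ as $N\to\infty$ and $\beta N\to0$, where $c=-\frac1b\log_2\big(\frac ML+(1-\frac ML)2^{-b}\big)$. It falls to $O(\log N)$ at $M=L$. Finally, let $N$ and $L=2^b$ grow, with $M$ and $\beta N$ fixed and each rate at least twice the preceding one. The optimal heterogeneous overhead then lies between $(\frac34-\frac9{32}\beta N-o(1))N$ and $(\frac34+o(1))N$.

## I. Introduction

A wireless scheduler gains throughput by serving users when their channels are good. The Max-Weight rule [2] serves the user with the largest product of queue length and rate, and it stabilizes the queues whenever any rule does. On a downlink, the two factors are known in different places. The base station (BS) holds the queues, while each user observes its own channel state information (CSI).

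Karaca, Sarikaya, Ercetin, Alpcan and Boche [1] proposed a simple way to combine them. Their Scheduling and Dynamic Feedback (SDF) algorithm probes the user with the longest queue and broadcasts its rate. Only users with a higher rate report. With homogeneous channels this saves about half of the $N$ messages of full probing, or more. For heterogeneous channels, [1] gives conditions for some saving.

SDF asks very little of the system. Its broadcast is one CSI value, which is four bits in the CDMA/HDR example of [1]. Its users know no queue lengths, hold no statistics, and remember nothing. In this work, we ask what the best algorithm with these resources can achieve, and what is gained from longer broadcasts or a small user memory.

Our contributions follow. They concern the worst case over arrival rates and over independent channels that are i.i.d. in time, in the model of Section III.

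- For homogeneous channels, a fixed rate table, $M<L$ and $b\le N$, the optimal overhead is $\Theta((N/b)^{1/(M+1)})$. With the resources of SDF, it can therefore be reduced to order $\sqrt N$ and no further. For $L\ge3$, one bit of memory gives order $N^{1/3}$.
- For heterogeneous channels, with the rate table and $b$ fixed, the overhead is linear in $N$ whenever $M<L$. We find its exact coefficient as $N\to\infty$ and $\beta N\to0$. It becomes at most logarithmic once a user can store one CSI value.
- For heterogeneous channels with many rates that at least double, fixed $M$, and broadcasts of one CSI value, the coefficient is $3/4-O(\beta N)$. No algorithm in the model can then guarantee the 50% saving of the homogeneous case when $\beta N$ is small.

Section II reviews related work, and Section III gives the model. Section IV reduces the problem to a single slot. Sections V and VI treat homogeneous and heterogeneous channels. Section VII evaluates the bounds, and Section VIII concludes.

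## II. Related Works

**Scheduling with probing costs:** Charging a fixed fraction of the slot per probe follows Chaporkar et al. [3]. After [1], Destounis et al. [4] enlarged the guaranteed stability region by randomized probing. Chen and Lau [5] adapt the users' feedback rules to the queues on a slow time scale, as our schemes with memory do. We know of no earlier converse that covers all broadcast-and-report algorithms with a given broadcast length and user memory.

**Finding a maximum:** If every user knows the value to be maximized, a constant expected cost suffices for i.i.d. continuous values with a known law [6], [7]. For arbitrary values, $O(\log N)$ messages suffice [8]. In our setting users do not know their weights, and polynomial overhead is unavoidable for a fixed table, fixed $b$ and $M<L$.

**Communication complexity:** The closest lower bounds concern set disjointness. It needs $\Theta(\sqrt N)$ bits under product distributions [9], [10] and $\Theta(N)$ bits in general [11]. Our results for $M=1$ have the same two orders. Those bounds count bits, whereas one report here reveals an identity of $\log_2N$ bits. They also give neither our constants nor the dependence on memory, through which the BS may deliver $N\log_2M$ bits for free.

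We borrow several tools. Broadcasting the index of a suitable random codeword is the method of [12], [13]. Hashing a prefix to compare two numbers goes back to [14]. The hard distribution in the Appendix is a variant of the Hilbert-matrix distribution that Srinivasan and Yehudayoff [15] use for the greater-than function. They use an $\ell_2$ estimate. We need an exponential one, which is a discrete relative of the Stein–Weiss formula for the Hilbert transform of an indicator [16].

**Memory in queueing systems:** Trade-offs between memory, information and stability are studied in [17] for load balancing and in [18] for scheduling with noisy queue observations.

## III. System Model

A BS serves $N\ge2$ users in slotted time. User $n$ has channel state $X_n(t)\in\{0,\dots,L-1\}$, where $L\ge2$. State $k$ supports rate $r_k$, and $0<r_0<\dots<r_{L-1}$ is the *rate table*. States are independent across users and i.i.d. across slots. The channels are *homogeneous* if all users have the same law. The *heterogeneous* class allows arbitrary laws.

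Arrivals $A_n(t)$ are i.i.d. across slots and independent of the channels, with mean $\lambda_n$ and finite variance. If $D_n(t)$ is the offered service, then
$$Q_n(t+1)=[Q_n(t)+A_n(t)-D_n(t)]^+ .$$
The network is stable if $\limsup_T\frac1T\sum_{t<T}\sum_n\mathbf E[Q_n(t)]<\infty$.

### A. Channel Probing Model

In each slot the BS adaptively performs finitely many operations of two kinds.

- A *probe* is addressed to one user and reveals its state. It counts as one message.
- A *broadcast* sends a word in $\{0,1\}^b$ to all users. Each user not yet heard in the slot then reports its identity and state, or stays silent. The broadcast and each report count as one message. Silence is free.

A user is *heard* once it has been probed or has reported. After $N_p$ messages, the BS may serve one heard user $n$ with $(1-\beta N_p)^+r_{X_n}$ units of data. These are the charges of [1]. We assume throughout that $\gamma\triangleq\beta N\in(0,1)$.

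**Definition 1.** User $n$ starts each slot with a memory value $\mu_n\in\{1,\dots,M\}$. A *user rule* decides whether it reports, as a function of $n$, $X_n$, $\mu_n$, the words broadcast so far in the slot, the slot number, and a common random string. The rule may depend on $N,M,b,\beta$ and the rate table, but not on the channel laws or the arrivals.

In particular, users learn nothing from the probes and reports of others, or from their timing. The BS knows the channel laws and has unlimited memory and computation. Our converses let it set all user memories for free before each slot, as any function of the past. Our algorithms need only that a probe can overwrite the memory of the probed user. SDF is an algorithm with $M=1$ and $b=\lceil\log_2L\rceil$.

Let $\Lambda_h$ be the hypothetical rate region, obtained when all states are known for free. It is convex, and for weights $w\ge0$,
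$$\max_{\lambda\in\Lambda_h}w\cdot\lambda=\mathbf E[W],\qquad W\triangleq\max_n w_nr_{X_n}.$$
Full probing achieves $\Lambda_f=(1-\gamma)\Lambda_h$.

**Definition 2.** A fraction $\varphi$ is *guaranteed* for a class of channels if some user rule has the following property. For all channel laws in the class, the BS can stabilize the network whenever $\lambda+\delta\mathbf 1\in\varphi\Lambda_h$ for some $\delta>0$. Let $\varphi_{\rm hom}$ and $\varphi_{\rm het}$ be the suprema of the guaranteed fractions for the two classes. The *optimal overheads* are
$$C_{\rm hom}=\frac{1-\varphi_{\rm hom}}\beta,\qquad C_{\rm het}=\frac{1-\varphi_{\rm het}}\beta .$$

In the terminology of [1], overhead $C$ means supporting $(1+\epsilon)\Lambda_f$ with $\epsilon=\beta(N-C)/(1-\beta N)$. Serving anyone takes at least one message, so $1\le C_{\rm hom}\le C_{\rm het}$.

## IV. Reduction to a Single Slot

An *instance* consists of channel laws and weights $w\ge0$. A *plan* for it consists of a memory vector and a strategy of the BS for one slot. The *reward* $Y$ is $(1-\beta N_p)^+w_nr_{X_n}$ if user $n$ is served, and zero if nobody is served.

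**Lemma 3.**

(a) If one user rule admits, for every instance of a class, a plan with $\mathbf E[Y]\ge\varphi\mathbf E[W]$, then $\varphi$ is guaranteed.

(b) Draw an instance at random from a finite subset of the class, with $\mathbf E[W]>0$. Suppose that $\mathbf E[Y]\le\psi\mathbf E[W]$ for every deterministic user rule and every assignment of deterministic plans to instances. Then no $\varphi>\psi$ is guaranteed.

*Proof.* (a) Let $\lambda+\delta\mathbf1\in\varphi\Lambda_h$. Use frames of $N+T$ slots, where $T\delta\ge1+N\max_n\lambda_n$. Take as weights the queue vector $Q$ at the start of the frame. Write the memories in the first $N$ slots, and run the plan in the other $T$.

Given $Q$, the total service $D$ and arrivals $A$ in the frame satisfy
$$\mathbf E[Q\cdot D]\ge T(Q\cdot\lambda+\delta\|Q\|_1),\qquad \mathbf E[Q\cdot A]=(N+T)\,Q\cdot\lambda .$$
The next frame starts with queues at most $[Q-D]^++A$. Hence the drift of $\|Q\|_2^2$ is at most a constant minus $2\|Q\|_1$. Summing over frames proves stability.

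(b) Suppose that $\varphi$ is guaranteed and $\psi<\psi'<\varphi$. For each instance, let $\lambda$ be $\psi'$ times a point of $\Lambda_h$ that maximizes the weighted sum. Since $\Lambda_h$ is convex and contains $(r_0/N)\mathbf1$, one user rule stabilizes all these finitely many systems. Along a common sequence of times their expected queues are bounded. Along that sequence, the reward averaged over time and instances has lower limit at least $\psi'\mathbf E[W]$.

Now consider one slot. Fix the common string and, for each instance, the past and the coins of the BS. This fixes a deterministic rule and deterministic plans, and it does not change the law of the current states. So the average reward in every slot is at most $\psi\mathbf E[W]$, a contradiction. ∎

The number of messages and the winning weighted rate are dependent in general. The next lemma controls this dependence for our algorithms.

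List the pairs $(n,k)$ in decreasing order of $w_nr_k$, breaking ties by decreasing $k$ and then by $n$. The *mass* of $(n,k)$ is $\Pr[X_n=k]$, and the pair is *realized* if $X_n=k$. The *winner* $V$ is the first realized pair. For $1\le i\le N$, let $U_i$ be the shortest initial segment of mass at least $i$. Its mass is at most $i+1$. Put
$$\pi_{n,i}=\Pr[(n,X_n)\in U_i],\qquad I=\min\{i:V\in U_i\}.$$

**Lemma 4.**

(a) $\Pr[I>i]\le e^{-i}$.

(b) $\mathbf E[Wf(I)]\le\mathbf E[W]\,\mathbf E[f(I)]$ for every nondecreasing $f$.

(c) Conditioning on $V$ does not increase the probability that a non-winning user exceeds a given state. If $V\in U_i$, it changes the laws of these users by at most $i+1$ in summed total variation.

*Proof.* Part (a) follows from $\Pr[I>i]=\prod_n(1-\pi_{n,i})$. As functions of the position of $V$ in the list, $W$ is nonincreasing and $I$ is nondecreasing. So (b) is Chebyshev's association inequality. Given $V$, each other user is conditioned only to avoid its pairs that precede $V$. These are its highest states, and their total mass over all users is at most $i+1$ if $V\in U_i$. This gives (c). ∎

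For the converses, fix a deterministic user rule and plan. For a sequence $m$ of $|m|$ words, let $\mathcal R_n(\mu,m)$ be the set of states in which an unprobed user $n$ with memory $\mu$ reports after some prefix of $m$. This set does not depend on the instance.

For real $\ell\ge0$, the *$\ell$-run* is the longest initial sequence of operations that costs at most $\ell$ messages, including the reports it triggers. Let $m_\ell$ be its word sequence and $S_\ell$ its set of heard users. Then
$$|m_\ell|+|S_\ell|\le\min(\ell,N_p).\tag{1}$$

**Lemma 5.** For each $n$ and $\ell$ there is a set of states $B_{n,\ell}$, determined by the states of the users other than $n$, such that:

(a) if $X_n\in B_{n,\ell}$, then $n\in S_{\ell+1}$;

(b) if $X_n\notin B_{n,\ell}$, then $n\notin S_\ell$ and $B_{n,\ell}=\mathcal R_n(\mu_n,m_\ell)$.

*Proof.* Consider the *muted* run, in which user $n$ answers probes but ignores broadcasts. Extend the plan arbitrarily to histories that cannot otherwise occur. If the muted $\ell$-run probes $n$, let $B_{n,\ell}$ contain all states. Otherwise let $B_{n,\ell}=\mathcal R_n(\mu_n,m)$, where $m$ is the word sequence of the muted $\ell$-run. This definition does not involve $X_n$.

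The true and muted runs agree until $n$ is heard. If $X_n\in B_{n,\ell}$, this happens during an operation of the muted $\ell$-run, and the true cost after that operation is at most $\ell+1$. Otherwise the runs agree throughout the muted $\ell$-run. The next operation, if there is one, costs at least as much in the true run. So the two $\ell$-runs coincide. ∎

Note that serving a user outside $S_{1/\beta}$ gives no reward.

## V. Performance Limits with Homogeneous Channels

We start with a small change to SDF that needs no statistics, even at the BS. Probe the $s$ users of largest weight, broadcast their best state, and let users with a strictly better state report. This always finds the maximum weighted rate. SDF is the case $s=1$.

**Lemma 6.** For homogeneous channels and $b\ge\log_2L$, this algorithm has overhead at most $s+\frac{N+1}{s+1}$. For $s=\lfloor\sqrt N\rfloor$ this is at most $2\sqrt{N+1}$.

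*Proof.* Number the users by decreasing weight and fix $n>s$. Let $F_j$ be the event that user $j$ has the strictly best state among $1,\dots,s,n$. For $j\le s$, exchanging $X_j$ and $X_n$ preserves probability and maps $F_n$ to $F_j$. It does not decrease $W$ on $F_n$. The $s+1$ events are disjoint, so $\mathbf E[W1_{F_n}]\le\mathbf E[W]/(s+1)$. Hence
$$\mathbf E[WN_p]\le\Big(s+1+\frac{N-s}{s+1}\Big)\mathbf E[W].$$
Now use $Y\ge W-\beta WN_p$ and Lemma 3(a). ∎

The next theorem shows that the square root is optimal without memory, and gives the effect of memory.

**Theorem 7.** Let $1\le M<L$ and $1\le b\le N$. Then
$$C_{\rm hom}=\Theta\big((N/b)^{1/(M+1)}\big),$$
with constants that depend only on the rate table.

*Proof.* Put $K=(N/b)^{1/(M+1)}$ and $s_j=bK^j$, so that $s_{M+1}=N$. We first give an algorithm and then prove the converse.

**Part 1: achievability.** Let $q_k=\Pr[X_n\ge k]$ and $\hat q_k=\lfloor Nq_k\rfloor/N$. Define the *importance* of user $n$ as $\pi_n=\sum_{i=1}^N2^{-i}\pi_{n,i}$. Then $\sum_n\pi_n\le\sum_i2^{-i}(i+1)\le3$. The common string supplies a sequence of independent arrays $(Z_1,\dots,Z_N)$. Their entries are i.i.d. nonnegative integers with $\Pr[Z_n\ge h]=4^{-h}$.

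> **Graded Feedback Algorithm**
>
> *(1) Memory:* Let $\mu_n$ be the largest $j\in\{1,\dots,M\}$ with $\pi_n\le1/s_j$, or $1$ if there is none.
>
> *(2) Probing decision:*
> - Step 1: The BS finds the least integers $h_n\ge0$ with $\pi_n\le2^{h_n}/s_{\mu_n}$. It selects the first array with $Z_n\ge h_n$ for all $n$.
> - Step 2: It broadcasts the table $\hat q$ and the index of that array, in a self-delimiting code.
> - Step 3: Each further broadcast opens a stage $i=1,2,\dots$, in which an unheard user reports if $\hat q_{X_n}\le2^{i+Z_n}/s_{\mu_n}$. The BS stops after stage $i$ if a reported pair lies in $U_i$.
>
> *(3) Scheduling decision:* Serve the heard user with the largest weighted rate.

**Intuition:** The memory tells most users their importance to within a factor $K$. The $O(bK)$ most important users receive a further correction through the broadcast.

If $(n,X_n)\in U_i$, then
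$$\hat q_{X_n}\le q_{X_n}\le\pi_{n,i}\le2^i\pi_n\le2^{i+Z_n}/s_{\mu_n}.$$
So every realized pair in $U_i$ is reported by stage $i$. The algorithm stops at stage $I$ and has heard the winner.

If $h_n\ge1$, then $\mu_n=1$ and $h_n\le2^{h_n-1}<s_1\pi_n$. If $h_n=0$ and $\mu_n<M$, then $1/s_{\mu_n}<K\pi_n$. Also $1/s_M=K/N$. Therefore
$$\sum_nh_n\le3bK,\qquad\sum_n\frac{2^{h_n}}{s_{\mu_n}}\le\sum_n\Big(2K\pi_n+\frac KN\Big)\le7K.\tag{2}$$

An array is acceptable with probability at least $2^{-6bK}$. An index $G$ can be encoded in at most $2\log_2G+1$ bits, so by Jensen's inequality the index takes at most $12bK+1$ bits on average. The table takes $L\lceil\log_2(N+1)\rceil$ bits. This is $O(bK)$, because $bK\ge N^{1/L}$. Thus Step 2 takes $O(K)$ broadcasts on average.

For $v\ge1/N$ we have $\Pr[\hat q_{X_n}\le v]\le\Pr[q_{X_n}\le2v]\le2v$. The selected array is independent of the channel states, and it satisfies $\mathbf E[2^{Z_n}]=\frac32\,2^{h_n}$. By Lemma 4(c) and (2), given $V$, the expected number of reports from non-winning users is at most $21K\,2^I$. Hence $\mathbf E[N_p\mid V]=O(K2^I)$.

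Lemma 4(a) gives $\mathbf E[2^I]<8$. Lemma 4(b) then gives $\mathbf E[WN_p]=O(K)\,\mathbf E[W]$. By Lemma 3(a), $C_{\rm hom}=O(K)$.

**Part 2: converse.** Since $C_{\rm hom}\ge1$, we may assume that $K$ exceeds a large constant, and in particular that $K\ge4$. We construct $M+1$ classes of users that need different reporting thresholds. This is one more than a user can remember.

Give state $k$ probability $p_k=1/s_k$ for $1\le k\le M$, and give state $0$ the remaining probability $p_0\ge1/2$. Draw a class $j_n$ independently for each user. Class $j\in\{1,\dots,M\}$ has probability $s_j/N$ and weight $1/r_j$. Class $M+1$ has the remaining probability, which is at least $1/2$, and weight $1/(2r_M)$.

Call user $n$ *special* if $X_n\ge j_n$. There is a constant $g>0$, depending only on the rate table, such that $g\le W\le1/g$ and every non-special user has weighted rate at most $1-g$. Users are special independently, each with probability at most $\sum_{j\le M}(s_j/N)(2/s_j)=2M/N$. So the event $\mathcal E$ that nobody is special has
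$$\Pr[\mathcal E]\ge e^{-4M}.\tag{3}$$

Fix a deterministic rule and plans, and write $\mathbf E[W-Y]=\beta\Delta$. Put $\ell=1/\beta$ and $B_n=B_{n,\ell}$. Since $W-Y\ge g\beta\min(\ell,N_p)$, inequality (1) gives
$$\mathbf E|m_\ell|\le\Delta/g,\qquad\mathbf E|S_{\ell+1}|\le2\Delta/g.\tag{4}$$

Call user $n$ *noisy* if $B_n$ contains a state below $j_n$. Call it *hidden* if $j_n\le M$ and $j_n\notin B_n$. Neither property depends on $X_n$. Let $\Xi$ be the sum of $1/s_{j_n}$ over all users that are noisy or hidden. We bound $\Xi$ from above and then from below.

Condition on the classes and on the states of the users other than $n$. If $n$ is noisy, Lemma 5(a) puts it in $S_{\ell+1}$ with probability at least $p_{j_n-1}\ge K/(2s_{j_n})$. By (4), noisy users contribute at most $4\Delta/(gK)$ to $\mathbf E[\Xi]$.

Next, suppose that $n$ is hidden, no other user is special, and $X_n=j_n$. Then $W=1$, and Lemma 5(b) gives $Y\le1-g$. These events are disjoint for different $n$, and $X_n=j_n$ has conditional probability $1/s_{j_n}$. So hidden users contribute at most $\beta\Delta/g$ to $\mathbf E[1_{\mathcal E}\Xi]$. As $\beta\le1/K$,
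$$\mathbf E[1_{\mathcal E}\Xi]\le\frac{5\Delta}{gK}.\tag{5}$$

For the lower bound, define for each word sequence $m$
$$J_n(m)=\big\{\min\big(\mathcal R_n(\mu,m)\cup\{M+1\}\big):1\le\mu\le M\big\}.$$
On $\mathcal E$, a user that is neither noisy nor hidden has $X_n\notin B_n$ and $\min(B_n\cup\{M+1\})=j_n$. By Lemma 5(b), such a user has $j_n\in J_n(m_\ell)$.

Each $J_n(m)$ omits at least one of the $M+1$ classes. So for each $m$ there are a class $j$ and a set of at least $N/(M+1)$ users whose sets $J_n(m)$ all omit $j$. These choices do not depend on the instance. The number of these users that belong to class $j$ is binomial, with mean at least $s_j/(2(M+1))$. Call $m$ *lucky* if this number is below $s_j/(4(M+1))$.

Put $\theta=1/(32(M+1))$. Since $s_j\ge bK$, the Chernoff bound shows that a fixed $m$ is lucky with probability at most $e^{-2\theta bK}$. There are at most $2\cdot2^{\theta bK}$ sequences of at most $\theta K$ words. The probability that any of them is lucky is therefore at most $2e^{-\theta K}$.

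If $\mathcal E$ holds and $m_\ell$ is not lucky, then $\Xi\ge1/(4(M+1))$. Apply Markov's inequality to $|m_\ell|$ and to $1_{\mathcal E}\Xi$. With (3)–(5), this gives
$$e^{-4M}\le2e^{-\theta K}+\frac{\Delta}{g\theta K}+\frac{20(M+1)\Delta}{gK}.$$
Thus $\Delta=\Omega(K)$ for large $K$. Since $\mathbf E[W]\le1/g$, Lemma 3(b) gives $C_{\rm hom}=\Omega(K)$. ∎

The converse uses a single channel law. It therefore holds even if that law is built into the user rule.

## VI. Performance Limits with Heterogeneous Channels

With heterogeneous channels, a state that is exceptional for one user can be ordinary for another. The BS must then convey a threshold to each user.

Both algorithms in this section use the following thresholds. Put $i_0=\lceil\ln N\rceil$ and $U=U_{i_0}$. At most $i_0+1$ users have all their pairs in $U$. Probe them first, and set $\tau_n=0$ for them. For every other user, let $\tau_n$ be the largest state $k$ with $(n,k)\notin U$. Its realized pair lies in $U$ exactly when $X_n>\tau_n$.

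### A. Fixed Rate Table

**Theorem 8.** Let $1\le M\le L$, and put
$$z=\frac ML+\Big(1-\frac ML\Big)2^{-b},\qquad c=\frac1b\log_2\frac1z .$$
Then
$$(1-O(\gamma))\,cN-O(\log N)\le C_{\rm het}\le cN+O(\log N).$$
If $M<L$, then also $C_{\rm het}=\Omega(N/b)$ for every $\gamma<1$. All implied constants depend only on the rate table.

*Proof.* **Part 1: achievability.** A *codeword* assigns an ordered list of $M$ distinct states to each user. It *misses* user $n$ if that user's list omits $\tau_n$. For any threshold vector, a uniformly random codeword misses exactly $d$ users with probability $P_d=\Pr[\mathrm{Bin}(N,1-M/L)=d]$.

Since $\sum_dP_d2^{-bd}=z^N$, some $d$ has $P_d\ge2^{bd}z^N/(N+1)$. Fix this $d$. A union bound over the $L^N$ threshold vectors gives a codebook of size $\lceil(1+N\ln L)/P_d\rceil$ that contains, for each vector, a codeword with exactly $d$ misses. An index into it takes at most $b(cN-d)+O(\log N)$ bits. This codebook is part of the user rule.

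The BS picks such a codeword. Each user that is not missed stores the position of $\tau_n$ in its list. In each slot the BS probes the $d$ missed users and broadcasts the index. The other users recover $\tau_n$ and report if $X_n>\tau_n$. If no heard pair lies in $U$, the BS probes everyone else. It always hears the winner.

By Lemma 4(c), given $V$, the expected number of reports is at most $i_0+2$. Hence
$$\mathbf E[N_p\mid V]\le cN+O(\log N)+N\,1_{\{I>i_0\}}.$$
By Lemma 4(a) and (b), the last term adds at most $\mathbf E[W]$ to $\mathbf E[WN_p]$. Lemma 3(a) gives the upper bound.

**Part 2: converse.** Now let $g=\min_k(r_{k+1}/r_k)-1$ and $\delta=L\gamma/g$. For the first lower bound we may assume $\delta<1$.

Draw $\tau$ uniformly from $\{0,\dots,L-1\}^N$, and set $w_n=1/r_{\tau_n}$. User $n$ takes each state above $\tau_n$ with probability $\beta/g$, and state $\tau_n$ otherwise. Then $X=\tau$ with probability at least $1-\delta$, and $\mathbf E[W]\le1+\delta r_{L-1}/r_0$.

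Fix a deterministic rule and plans, and put $\ell=1/\beta$. Consider the run on $X=\tau$, with cost $N_p(\tau)$. Call user $n$ *hidden* if some state $k>\tau_n$ lies outside $B_{n,\ell}$. Let $u(\tau)$ be the number of hidden users.

On $X=\tau$, the loss $W-Y$ is at least $\min(1,\beta N_p(\tau))$. Suppose instead that one hidden user takes such a state $k$ and all other users stay at $\tau$. This has probability at least $(1-\delta)\beta/g$. Then $W\ge1+g$, while Lemma 5(b) gives $Y\le1$. Adding these losses and using $\beta N<1$,
$$\mathbf E[W-Y\mid\tau]\ge(1-\delta)\beta\,\Gamma,\qquad\Gamma\triangleq\min\big(N,\,N_p(\tau)+u(\tau)\big).\tag{6}$$

Say that a word sequence $m$ *fits* user $n$ if $\tau_n$ is the largest state outside $\mathcal R_n(\mu,m)$ for some $\mu$. Let $d(\tau,m)$ count the users that $m$ does not fit. For fixed $m$, at most $M$ values of each $\tau_n$ are fitted. Hence $\mathbf E[2^{-b\,d(\tau,m)}]\le z^N$.

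By Lemma 5, $m_\ell$ fits every user that is neither heard nor hidden in the run on $\tau$. So $\Gamma<N$ implies $\Gamma\ge|m_\ell|+d(\tau,m_\ell)$. Using $z\ge2^{-b}$, we obtain
$$\mathbf E[2^{-b\Gamma}]\le2^{-bN}+\sum_{|m|<N}2^{-b|m|}z^N\le(N+1)z^N.$$
Jensen's inequality gives $\mathbf E[\Gamma]\ge cN-\frac1b\log_2(N+1)$. By (6) and Lemma 3(b),
$$C_{\rm het}\ge\frac{1-\delta}{1+\delta r_{L-1}/r_0}\Big(cN-\frac{\log_2(N+1)}b\Big).\tag{7}$$
This proves the first lower bound.

If $M<L$, then $z\le1-1/(2L)$, so $bc\ge1/(2L)$. Thus (7) is $\Omega(N/b)$ when $N$ is large and $\gamma$ is at most a small constant $\gamma_0$. Bounded $N$ is covered by $C_{\rm het}\ge1$. Finally, rewards are nonincreasing in $\beta$. For $\gamma>\gamma_0$ we may therefore use the bound at $\beta=\gamma_0/N$, losing at most the constant factor $\gamma_0$. ∎

### B. Many Channel States

Suppose that a broadcast is exactly one CSI value, so that $L=2^b$. For fixed $M$, the coefficient $c$ tends to $1$ as $b\to\infty$. This suggests that full probing becomes optimal. However, the error term in Theorem 8 depends on $L$, and at fixed $\gamma$ the answer is different.

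**Theorem 9.** Fix $M$ and $\gamma\in(0,1)$. Let $N\to\infty$ and $b\to\infty$, with $\beta=\gamma/N$, $L=2^b$, and $r_{k+1}\ge2r_k$ for all $k$. Then
$$1-\frac{3\gamma}4-o(1)\le\varphi_{\rm het}\le\sqrt{1+\frac{9\gamma^2}{16}}-\frac{3\gamma}4+o(1).$$
In particular,
$$\frac34-\frac{9\gamma}{32}-o(1)\le\frac{C_{\rm het}}N\le\frac34+o(1).$$
The achievability bound holds with $M=1$ and for arbitrary rate tables.

The proof is in the Appendix. It uses the following algorithm. Split each state into its high $\lceil b/2\rceil$ bits and its remaining low bits. Call user $n$ *near* if the high parts of $X_n$ and $\tau_n$ agree with probability at least $1/2$, and *far* otherwise. The common string supplies a uniformly random hash function from high parts to $\{1,\dots,b\}$.

> **Half-Word Algorithm**
>
> *(1) Probing decision:*
> - Step 1: For each user, broadcast its type and the hash of the high part of $\tau_n$.
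> - Step 2: Each unheard user hashes the high part of $X_n$. A near user reports if the two hashes differ. A far user reports if they agree.
> - Step 3: Broadcast an $N$-bit map of the users still unheard. For each of them, broadcast the low part of $\tau_n$ if it is near, and the high part if it is far.
> - Step 4: Each unheard user reports if the corresponding part of $X_n$ exceeds the part it received.
>
> *(2) Scheduling decision:* Serve the heard user with the largest weighted rate.

**Intuition:** Silence in Step 2 tells the BS which half of the threshold a user needs. On average, at most about half of the users cost one report. The others cost half a broadcast each.

### C. The Role of Rare States

The model of [1] gives every state positive probability. All three converses remain valid under this requirement. Indeed, mixing each hard law with a vanishing uniform component preserves homogeneity. It changes the expectations in Lemma 3(b) by vanishing amounts, uniformly over rules and plans.

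Some probabilities must, however, shrink with $N$. If every user has the top state with probability at least $p$, the BS can probe in decreasing order of weight until it sees that state. This takes at most $1/p$ probes on average.

## VII. Numerical Results

We evaluate the formulas at parameters taken from [1]. No simulation is involved.

For $N=20$ homogeneous users, Lemma 6 bounds the overhead of SDF by $11.5$. Probing the four longest queues before the broadcast lowers the bound to $8.2$.

Table I evaluates Theorems 7 and 8 for four-bit broadcasts. With five rates and no memory, the limiting heterogeneous coefficient is exactly $1/2$.

**Table I. Optimal overhead for $b=4$, as $N\to\infty$ and $\gamma\to0$**

| $M$ | Homogeneous, $L=5$ or $16$ | Heterogeneous, $L=5$ | Heterogeneous, $L=16$ |
|---|---|---|---|
| $1$ | $\Theta(N^{1/2})$ | $0.500N$ | $0.761N$ |
| $2$ | $\Theta(N^{1/3})$ | $0.298N$ | $0.619N$ |
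| $4$ | $\Theta(N^{1/5})$ | $0.075N$ | $0.438N$ |
| $L$ | $O(\log N)$ | $O(\log N)$ | $O(\log N)$ |

Table II evaluates Theorem 9 at the two values of $\beta N$ simulated in [1]. In both cases, more than 60% of the gain that free CSI would give is out of reach in the worst case.

**Table II. Limiting bounds under the assumptions of Theorem 9**

| $\gamma$ | Full probing | Optimal $\varphi_{\rm het}$ | Optimal gain $\epsilon$ | Gain with free CSI |
|---|---|---|---|---|
| $0.2$ | $0.8$ | $0.850$ to $0.862$ | $0.062$ to $0.077$ | $0.250$ |
| $0.4$ | $0.6$ | $0.700$ to $0.745$ | $0.166$ to $0.241$ | $0.667$ |

## VIII. Conclusion

We have determined the worst-case overhead of broadcast-and-report scheduling for independent channels that are i.i.d. in time. For a fixed rate table and broadcast length, and $M<L$, it has order $N^{1/(M+1)}$ with homogeneous channels and order $N$ with heterogeneous channels. One stored CSI value per user makes it at most logarithmic. With many rates that at least double, fixed memory, and broadcasts of one CSI value, the heterogeneous overhead is three quarters of that of full probing, to first order in $\beta N$.

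The constant in Theorem 7 and the gap of order $\gamma^2$ in $\varphi_{\rm het}$ in Theorem 9 remain open. Apart from Lemma 6, our algorithms use the channel laws at the BS, and those of Theorems 7 and 8 search large codebooks. We have not optimized computation or delay.

## References

[1] M. Karaca, Y. Sarikaya, O. Ercetin, T. Alpcan, and H. Boche, "Throughput optimal scheduling with dynamic channel feedback," arXiv:1203.5362, 2012.

[2] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Trans. Autom. Control*, vol. 37, no. 12, 1992.

[3] P. Chaporkar, A. Proutiere, H. Asnani, and A. Karandikar, "Scheduling with limited information in wireless systems," in *Proc. ACM MobiHoc*, 2009.

[4] A. Destounis, M. Assaad, M. Debbah, and B. Sayadi, "A randomized probing scheme for increasing the stability region of multicarrier systems," in *Proc. IEEE ISIT*, 2013.

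[5] J. Chen and V. K. N. Lau, "Large deviation delay analysis of queue-aware multi-user MIMO systems with multi-timescale mobile-driven feedback," arXiv:1211.0779, 2012.

[6] X. Qin and R. Berry, "Opportunistic splitting algorithms for wireless networks," in *Proc. IEEE INFOCOM*, 2004.

[7] D. Sarne, S. Shamoun, and E. Rata, "Increasing threshold search for best-valued agents," in *Proc. AAAI*, 2010.

[8] A. Mäcker, M. Malatyali, and F. Meyer auf der Heide, "Online top-k-position monitoring of distributed data streams," arXiv:1410.7912, 2014.

[9] L. Babai, P. Frankl, and J. Simon, "Complexity classes in communication complexity theory," in *Proc. IEEE FOCS*, 1986.

[10] R. Bottesch, D. Gavinsky, and H. Klauck, "Correlation in hard distributions in communication complexity," arXiv:1508.05189, 2015.

[11] B. Kalyanasundaram and G. Schnitger, "The probabilistic communication complexity of set intersection," *SIAM J. Discrete Math.*, vol. 5, no. 4, 1992.

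[12] J. Håstad and A. Wigderson, "The randomized communication complexity of set disjointness," *Theory of Computing*, vol. 3, 2007.

[13] R. Song, K. M. Attiah, and W. Yu, "Coded downlink massive random access and a finite de Finetti theorem," arXiv:2405.08301, 2024.

[14] N. Nisan, "The communication complexity of threshold gates," in *Combinatorics, Paul Erdős is Eighty*, vol. 1, 1993.

[15] S. Srinivasan and A. Yehudayoff, "The discrepancy of greater-than," arXiv:2309.08703, 2023.

[16] E. M. Stein and G. Weiss, "An extension of a theorem of Marcinkiewicz and some of its applications," *J. Math. Mech.*, vol. 8, 1959.

[17] D. Gamarnik, J. N. Tsitsiklis, and M. Zubeldia, "Stability, memory, and messaging tradeoffs in heterogeneous service systems," arXiv:2007.07219, 2020.

[18] K. Xu and Y. Zhong, "Information and memory in dynamic resource allocation," arXiv:1904.08365, 2019.

## Appendix: Proof of Theorem 9

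### A. Achievability

Say that user $n$ has a *collision* if the high parts of $X_n$ and $\tau_n$ differ but have equal hashes. Given the states, this has probability at most $1/b$.

Consider a user without a collision that is silent in Step 2. If it is near, the high parts agree. If it is far, they differ. In both cases it reports in Step 4 exactly when $X_n>\tau_n$. Hence, given any $V\in U$, the winner is heard with probability at least $1-1/b$.

The initial probes, types, hashes and map take $O(\log N+N(\log b)/b)=o(N)$ messages. Charge each user for its report, if any. If it is unheard in Step 3, also charge it $\lceil b/2\rceil/b$ for its half-word. A user's charge is at most $2$, and it depends only on its own state and the hash function.

Suppose that $X_n\le\tau_n$ and there is no collision. The charge is then $1$ on a set of states of probability at most $1/2$, and at most $\frac12+\frac1b$ on the other states. So the expected charge is at most $\frac34+\frac3b+2\pi_{n,i_0}$. By Lemma 4(c), conditioning on any $V\in U$ raises the expected total by at most $2(i_0+2)$. Thus $\mathbf E[N_p\mid V]\le(\frac34+o(1))N$ for $V\in U$.

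Since $Y\ge W(1_{\{\text{winner heard}\}}-\beta N_p)$, we have
$$\mathbf E[Y\mid V]\ge\Big(1-\frac{3\gamma}4-o(1)\Big)W\qquad\text{for }V\in U,$$
uniformly over instances. Lemma 4(a) and (b) give $\mathbf E[W1_{\{V\notin U\}}]\le\mathbf E[W]/N$. Lemma 3(a) completes this part.

### B. An Exponential Estimate

Define
$$a_d=\ln\frac{2d+1}{2d-1},\qquad H=\sum_{d=1}^{L/4}a_d=\ln\Big(\frac L2+1\Big).$$
Let $\mathcal T=\{L/4,\dots,3L/4-1\}$. For $\tau\in\mathcal T$, let $P^+_\tau$ and $P^-_\tau$ be the laws with
$$P^\pm_\tau(\tau\pm d)=a_d/H,\qquad1\le d\le L/4.$$
The next lemma shows that a fixed reporting set can separate these two laws with advantage $u$ for only an $L^{-u+o(1)}$ fraction of the thresholds.

**Lemma 10.** For every set of states $\mathcal R$, and for $\tau$ uniform on $\mathcal T$,
$$\mathbf E\exp\big(H[P^+_\tau(\mathcal R)-P^-_\tau(\mathcal R)]\big)\le36+16\ln L.$$

*Proof.* Consider the partial fraction expansion
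$$F(x)=\prod_{k\in\mathcal R}\frac{k+1-x}{k-x}=1+\sum_{k\in\mathcal R}\frac{\rho_k}{k-x},\qquad\rho_k=\prod_{j\in\mathcal R\setminus\{k\}}\frac{j+1-k}{j-k}.$$
Consecutive integers never have opposite signs, so $\rho_k\ge0$. Comparing the terms in $1/x$ at infinity gives $\sum_k\rho_k=|\mathcal R|\le L$. For each $k$,
$$\sum_{\tau\in\mathcal T}\frac1{|k-\tau-1/2|}\le2\sum_{d=1}^L\frac1{d-1/2}\le4+2\ln L.$$
Since $|\mathcal T|=L/2$, it follows that $\mathbf E|F(\tau+1/2)|\le9+4\ln L$.

On the other hand, the product formula gives
$$\ln|F(\tau+1/2)|=\sum_{d=1}^{L-1}a_d\big[1_{\mathcal R}(\tau+d)-1_{\mathcal R}(\tau-d)\big].$$
The terms with $d\le L/4$ sum to $H[P^+_\tau(\mathcal R)-P^-_\tau(\mathcal R)]$. The others have total absolute value at most $\ln\frac{2L-1}{L/2+1}\le\ln4$. So the exponential in the lemma is at most $4|F(\tau+1/2)|$. ∎

### C. Converse

**The instances.** Put $\gamma'=3\gamma/4$, $\kappa=\gamma'+\sqrt{1+\gamma'^2}$ and $\alpha=\kappa\gamma'$. Then
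$$\kappa^2+1=2(1+\alpha).\tag{8}$$
User $N$ is always in state $0$ and has weight $1/r_0$. For $n<N$, draw $\tau_n$ independently and uniformly from $\mathcal T$, and set $w_n=1/r_{\tau_n}$. User $n$ takes each *rare* state $k>\tau_n$ with probability
$$\frac\alpha N\,P^+_{\tau_n}(k)\,\frac{r_{\tau_n}}{r_k}.\tag{9}$$
With the remaining probability, its state is drawn from $P^-_{\tau_n}$.

Because the rates at least double, the probability that any user is in a rare state is at most $\delta\triangleq\alpha(\ln3)/H=o(1)$. Counting only the outcomes with at most one rare state gives
$$\mathbf E[W]\ge(1-\delta)\Big(1+\alpha\,\frac{N-1}N\Big)=1+\alpha-o(1).\tag{10}$$

Fix a deterministic rule and plans. Let $\mathbf E_0$ denote expectation with the same random thresholds and the same plans, but with each $X_n$, $n<N$, drawn from $P^-_{\tau_n}$. This law is within $\delta$ of the true law in total variation. All sums over $n$ below run over $n<N$. All error terms are uniform over rules, plans, and $0\le\ell\le1/\beta$.

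**What the broadcasts can convey.** For a word sequence $m$, put
$$e_n(m)=\max_{\mu}\big[P^+_{\tau_n}(\mathcal R_n(\mu,m))-P^-_{\tau_n}(\mathcal R_n(\mu,m))\big]^+.$$
For fixed $m$ these variables are independent. Lemma 10 gives
$$\mathbf E_0\exp(He_n(m))\le\Phi\triangleq1+M(36+16\ln L).$$
There are $L^j$ sequences of $j$ words, so $\sum_m(2L)^{-|m|}=2$. Bounding the term for $m_\ell$ by the sum over all $m$ gives
$$\mathbf E_0\exp\Big(H\sum_ne_n(m_\ell)-|m_\ell|\ln(2L)\Big)\le2\Phi^N.$$
Apply Jensen's inequality and divide by $H$. We have $\ln(2L)/H\to1$, $(\ln\Phi)/H\to0$ and $|m_\ell|\le N/\gamma$. Hence
$$\sum_n\mathbf E_0[e_n(m_\ell)]\le\mathbf E_0|m_\ell|+o(N).\tag{11}$$

**The factor $3/4$.** Condition on the thresholds and on all states except $X_n$. Put $u=P^+_{\tau_n}(B_{n,\ell})$ and $v=P^-_{\tau_n}(B_{n,\ell})$. With probability $v$ we have $X_n\in B_{n,\ell}$, and then $n\in S_{\ell+1}$ by Lemma 5(a). Otherwise, Lemma 5(b) gives $e_n(m_\ell)\ge(u-v)^+$. So the conditional mean of $1_{\{n\in S_{\ell+1}\}}+e_n(m_\ell)$ is at least
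$$v+(1-v)(u-v)^+\ge\tfrac34u.$$
This inequality is clear for $v\ge u$. For $v<u$, the left side equals $u-v(u-v)\ge u-u^2/4$.

Sum over $n$ and use (11). By (1), $|S_{\ell+1}|+|m_\ell|\le\min(\ell,N_p)+1$. Therefore
$$\sum_n\mathbf E_0\big[P^+_{\tau_n}(B_{n,\ell})\big]\le\frac43\,\mathbf E_0[\min(\ell,N_p)]+o(N).\tag{12}$$

**The reward.** Serving a user that is not in a rare state gives at most $(1-\beta N_p)^+$. For any user, Lemma 5(b) gives
$$(1-\beta N_p)^+1_{\{n\text{ heard}\}}\le\beta\int_0^{1/\beta}1_{\{n\in S_\ell\}}\,d\ell\le\beta\int_0^{1/\beta}1_{\{X_n\in B_{n,\ell}\}}\,d\ell .$$
Multiply by the weighted rate $r_{X_n}/r_{\tau_n}$ and sum over the rare values of $X_n$ with the probabilities (9). The rate ratios cancel, and $B_{n,\ell}$ does not depend on $X_n$. Passing to $\mathbf E_0$ then gives
$$\mathbf E[Y]\le\mathbf E_0\big[(1-\beta N_p)^+\big]+\frac{\alpha\beta}N\int_0^{1/\beta}\sum_n\mathbf E_0\big[P^+_{\tau_n}(B_{n,\ell})\big]\,d\ell+(1+\alpha)\delta .$$

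Put $\xi=\min(1,\beta N_p)$. Then
$$\beta\int_0^{1/\beta}\min(\ell,N_p)\,d\ell=\frac{\xi-\xi^2/2}{\beta}.$$
Insert (12), and use $4\alpha/(3\gamma)=\kappa$. Maximizing over $\xi$ and applying (8), we obtain
$$\mathbf E[Y]\le\mathbf E_0\Big[1-\xi+\kappa\Big(\xi-\frac{\xi^2}2\Big)\Big]+o(1)\le\frac{\kappa^2+1}{2\kappa}+o(1)=\frac{1+\alpha}\kappa+o(1).$$
By (10) and Lemma 3(b),
$$\varphi_{\rm het}\le\frac1\kappa+o(1)=\sqrt{1+\gamma'^2}-\gamma'+o(1).$$
The lower bound on $C_{\rm het}$ follows from $\sqrt{1+\gamma'^2}\le1+\gamma'^2/2$. ∎
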